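# A Sharp Supply-Voltage Threshold for the Complexity of Gate Sizing with Short-Circuit Current in the Square-Law CMOS Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies continuous sizing when gate delays come from the nonlinear differential equations of CMOS, with full waveforms and short-circuit current. Each pin-to-output arc is modeled as an inverter driving a grounded linear capacitance, and wires contribute their Elmore delay. For square-law transistors with threshold voltage $V_T$ and supply $V_{DD}>2V_T$, we locate the boundary of tractability. If $V_{DD}\le 3V_T$, then for every fixed cell library, simultaneous gate and wire sizing is convex in the logarithms of the sizes, and delay minimization has a fully polynomial approximation scheme. If $V_{DD}>3V_T$, there is a library of skewed cells for which gate sizing is NP-hard to approximate within some constant factor. If nMOS and pMOS widths are sized independently, such hardness holds at every $V_{DD}>2V_T$. The convexity result and the last result extend to unequal thresholds, velocity saturation, and channel-length modulation within stated parameter ranges.**

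***Index Terms*—Convexity, gate sizing, Lagrangian relaxation, NP-hardness, short-circuit current, transistor sizing.**

## I. Introduction

Exact methods for circuit sizing rest on one fact: Elmore delay is a posynomial in the sizes, so it becomes convex after a logarithmic change of variables. Fishburn and Dunlop [2] observed this, and Sapatnekar *et al.* [3] turned it into an exact algorithm. Chen, Chu, and Wong [1] sized gates and wires together by Lagrangian relaxation, and Daboul *et al.* [4] later gave running-time guarantees for gate sizing. The conclusion of [1] poses the challenge of remaining exact under more accurate timing models.

A real gate is not a resistor. Its response depends on the whole input waveform, and during a transition its two transistors conduct against each other. One line of work fits convex formulas to this behavior [5], [6], or derives formulas for ramp inputs [7]. Another uses a simulator or a nonconvex model and accepts a local optimum [8], [9]. To our knowledge, the literature proves neither convexity nor hardness for the delay given by the CMOS equations with short-circuit current. The classical hardness results concern discrete sizes [10].

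In this paper, we show that both occur. The model, defined in Section II, treats each timing arc as an inverter with a lumped load and keeps Elmore delay for wires. For square-law transistors with equal thresholds, the results are as follows.

| Variables | $2V_T<V_{DD}\le3V_T$ | $V_{DD}>3V_T$ |
|---|---|---|
| Gate sizes and wire widths | Convex for every library (Theorem 1) | NP-hard for some library (Theorem 4) |
| Independent nMOS and pMOS widths | NP-hard (Theorem 5) | NP-hard (Theorem 5) |

For cells with equal pull-up and pull-down strengths, convexity holds up to $V_{DD}=4V_T$. In the convex regime, a strictly feasible area-minimization problem is solved by the *unchanged* Elmore subproblem of [1] with suitable multipliers (Theorem 2). There is also an approximation scheme (Theorem 3).

Short-circuit current is the source of the difficulty. It destroys the log-concavity of the gate current, and it makes the static transfer curve of a square-law inverter jump. We show that the damage is confined to output levels below the jump. If the next gate is still off at those levels, convexity survives. If a sufficiently skewed next gate can respond to them, delay acquires a concave corner that encodes a Boolean variable.

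Our propagation lemma adapts the transport proof of the Prékopa–Leindler inequality [11], [12] to a differential equation. It also uses the comparison principle for monotone cascades [13]. Convexity of solutions of differential equations in their initial values, under different hypotheses, is studied in [14].

Section II defines the model. Section III proves convexity and its algorithmic consequences, and Section IV proves the hardness results. The paper is theoretical and reports no experiments.

## II. Preliminaries

Voltages are measured in units of $V_{DD}$. Let

$$J(p,v)=\max_{0\le r\le v}(2pr-r^2).$$

Thus $J$ equals $0$ for $p\le0$, equals $p^2$ for $0\le p\le v$, and equals $2pv-v^2$ for $p\ge v$. A unit transistor with gate-source voltage $g$ and drain-source voltage $v$ carries the current

$$I(g,v)=J\big(g-\theta,\min(v,\sigma)\big)(1+\kappa v).$$

This is the model of Shichman and Hodges [15] with velocity saturation, as in [16]. A *technology* specifies rational values of the threshold $\theta$, the saturation voltage $\sigma$, and the channel-length modulation $\kappa$ for each transistor type. Put $m=1-\theta_{\rm n}-\theta_{\rm p}$. Throughout, we assume for both types that

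$$0<\theta<1/2,\qquad 0\le\kappa\le1/4,\qquad \sigma\ge m/2 .$$

In particular $m>0$, so short-circuit current flows. The *square-law* case is $\sigma=1$, $\kappa=0$.

As in [1], a combinational circuit consists of gates and wire segments, called components. Component $i$ has size $x_i\in[L_i,U_i]$ with $L_i>0$, area $\alpha_ix_i$ with $\alpha_i>0$, and resistance $\hat r_i/x_i$. Each pin and each segment has a capacitance that is affine in the size of its component, with nonnegative coefficients that may differ between pins. Let $C_i>0$ be the downstream capacitance of component $i$. Then

$$D_i=\hat r_iC_i/x_i$$

is its Elmore delay, a posynomial in $x$. For a gate, we use $D_i$ only as a time constant.

Gates are inverting. Each pin-to-output *arc* is an equivalent inverter [17], with strengths $(k_{\rm n},k_{\rm p})$ drawn from a fixed finite *library* of positive rational pairs. We describe a transition by its progress, which is the voltage $V$ if it rises and $1-V$ if it falls. A *waveform* is a nondecreasing right-continuous function into $[0,1]$ that vanishes for $t<0$ and tends to $1$. The response $u$ of an arc to an input waveform $w$ is defined by $u=0$ for $t\le0$ and

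$$D_i\,\frac{du}{dt}=f(w,u),\qquad f(w,u)=k\,I(w,1-u)-k'\,I'(1-w,u). \tag{1}$$

Unprimed symbols refer to the transistor that turns on, and primed symbols to the opposing one. We write $a$ and $b$ for their respective thresholds.

Rising and falling waveforms are propagated separately, by three rules.

- A primary input is an ideal step, at a given nonnegative time for each direction.
- A gate outputs the pointwise minimum of the responses of its arcs, which is their latest envelope.
- A wire segment delays its input by $D_i$.

Some output transitions $j$ have deadlines $A_j>0$. Let $T_j$ be the first time that waveform $j$ reaches $1/2$, and put

$$R(x)=\max_j T_j/A_j .$$

The problems are to minimize $R$, and to minimize area subject to $R\le1$.

In *transistor sizing*, a gate has two sizes. They multiply its two currents separately, and each pin capacitance is affine in their sum.

The model omits gate-drain coupling, internal nodes of gates, subthreshold conduction, and resistive shielding.

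*Lemma 1:* Let $u$ be the response (1) to a waveform $w$.

1. $u$ is a continuous waveform with $u<1$. It increases pointwise when $w$ increases or $D_i$ decreases.
2. Let $\mathcal V(w)=\min\{v\ge0:f(w,v)\le0\}$ be the static transfer curve. Then $u(t)\le\mathcal V(w(t))$. If $w$ is continuous, then $u(t)\to\mathcal V(w(t))$ as $D_i\to0$.

*Proof:* The function $f$ is Lipschitz, nondecreasing in $w$, and nonincreasing in $u$, with $f(w,0)\ge0\ge f(w,1)$. So $0\le u<1$, and the comparison principle gives monotonicity in $w$. Comparing $w$ with $w(\cdot+h)$ shows that $u$ is nondecreasing. Hence $u$ is a subsolution for any smaller $D_i$. Also $u\to1$, since $f(1,v)>0$ for $v<1$.

The constant $\mathcal V(w(t))$ is a supersolution up to time $t$. If $v<\mathcal V(w(t))$ and $w$ is continuous, then $f(w(\cdot),v)$ has a positive lower bound on an interval ending at $t$. So $u(t)\ge v$ for small $D_i$. □

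Scaling all $D_i$ and all input times by a common factor scales each $T_j$ by that factor. With Lemma 1, this shows that $\log T_j$ is nondecreasing in $\log D$ and 1-Lipschitz in the maximum norm.

## III. Gate and Wire Sizing Below the Threshold

### A. The Condition

Throughout this section we assume that both transitions of every arc satisfy

$$\sigma'\le b\qquad\text{or}\qquad f(1-2b,\,b)\le0. \tag{C}$$

As we will see, (C) ensures that the opposing transistor is saturated whenever the output is moving and has turned on the next gate.

If $m\le b$, the driving transistor is off at $w=1-2b$. So (C) holds for every library when $m\le\min(\theta_{\rm n},\theta_{\rm p})$, that is, when

$$V_{DD}\le V_{T\rm n}+V_{T\rm p}+\min(V_{T\rm n},V_{T\rm p}). \tag{2}$$

In the square-law case, (C) reads $m\le b\,(1+\sqrt{k'/k})$. With equal thresholds and $k=k'$, this is $V_{DD}\le4V_T$.

### B. The Net Current

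The net current is a difference, so its concavity does not follow from that of the two transistors.

*Lemma 2:* Let $s>0$ and let $\rho$ be a positive $C^2$ function on an interval. Suppose that $\rho$ is constant, or that $s\ge m/2$ and $\rho\rho''\ge3(\rho')^2$. Put

$$F(p,v,\eta)=J(p,v)-\rho(\eta)J(m-p,s).$$

Then $\max(F,0)$ is log-concave in $(\log p,v,\eta)$ for $p,v>0$.

*Proof:* Move along a line in these coordinates and denote derivatives by dots, so that $\ddot p=\dot p^2/p$. Along the line, $F$ is $C^1$ and piecewise $C^2$. Put

$$r=\min(p,v),\quad Q=p-r,\quad N=J(p,v)=p^2-Q^2,$$
$$P=\rho J(m-p,s),\quad q=\rho\min\big((m-p)_+,s\big),\quad \ell=\dot\rho/\rho .$$

On each piece $Q\ddot r=0$, and so

$$\dot N=2r\dot p+2Q\dot r,\qquad \ddot N=4\dot p\dot r-2\dot r^2+2r\dot p^2/p,\qquad \dot P=-2q\dot p+P\ell .$$

Let $\chi=1$ if $0<m-p<s$, and $\chi=0$ otherwise. Since $\ddot\rho/\rho\ge3\ell^2$,

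$$\ddot P-P\ell^2+\frac{4q\dot p^2}{p}\ \ge\ 2\rho\chi\dot p^2+\frac{2q\dot p^2}{p}-4q\dot p\ell+2P\ell^2 .$$

The right side is nonnegative in every case.

- If $\ell=0$ or $p\ge m$, this is clear.
- If $\chi=1$, it is at least $2\rho(\dot p-(m-p)\ell)^2$.
- Otherwise $m-p\ge s\ge m/2$, so $p\le s$ and $P\ge qs\ge qp$. It is then at least $(2q/p)(\dot p-p\ell)^2$.

Therefore $\dot F=2A-P\ell$ and $\ddot F\le2B-P\ell^2$, where, with $S=r+q$,

$$A=S\dot p+Q\dot r,\qquad B=2\dot p\dot r-\dot r^2+(r+2q)\dot p^2/p .$$

Suppose $F>0$. Since $N=F+P$, Cauchy–Schwarz gives $4A^2\le N(\dot F^2/F+P\ell^2)$. Hence

$$\dot F^2/F-\ddot F\ \ge\ \frac2N\,(2A^2-NB).$$

View $2A^2-NB$ as a quadratic form in $(\dot p,\dot r)$. Its $\dot r^2$ coefficient is $2Q^2+N>0$, and its determinant is

$$N\Big[2S^2+4SQ-\frac{r+2q}{p}(2Q^2+N)-N\Big].$$

We have $2Q^2+N=p^2+Q^2\le p(p+Q)$ and $N=r(p+Q)$. So the bracket is at least $2S^2+4SQ-2S(p+Q)=2Sq\ge0$. Thus $\log F$ is concave along every segment on which $F>0$.

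It remains to show that $F>0$ on a segment whose endpoints have $F>0$. Translate the segment by $h\ge0$ in the coordinate $\log p$. The set of $h$ for which $F>0$ on the translate is open and contains all large $h$. It is also closed: on each such translate, concavity and monotonicity in $p$ bound $F$ below by the smaller of the two original endpoint values. So the set contains $0$. □

*Lemma 3:* Suppose $f(w_0,u_0)>0$ and $f(w_1,u_1)>0$, and put $\bar w=a+\sqrt{(w_0-a)(w_1-a)}$. Then

$$f(\bar w,\bar u)\ge\sqrt{f(w_0,u_0)f(w_1,u_1)}$$

in each of the following cases:

1. $u_0=u_1=\bar u\in(0,b]$;
2. $u_0,u_1>b$ and $\bar u=b+\sqrt{(u_0-b)(u_1-b)}$.

*Proof:* Positivity forces $w_i>a$ and $u_i<1$. With $p=w-a$,

$$f=k\big(1+\kappa(1-u)\big)\Big[J\big(p,\min(1-u,\sigma)\big)-\rho\,J\big(m-p,\min(u,\sigma')\big)\Big],$$

where $\rho=k'(1+\kappa'u)/[k(1+\kappa(1-u))]$. Case 1 is Lemma 2 with constant $\rho$.

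For Case 2, let $\tilde f\le f$ be obtained by replacing $\min(u,\sigma')$ with $\sigma'$. By (C), either $\sigma'\le b$, or $w_i>1-2b$ and hence $m-p_i<b$. In both cases $\tilde f=f$ at the two given points. So it suffices to treat $\tilde f$.

Put $u=b+e^\eta$. The prefactor and $v=\min(1-u,\sigma)$ are positive and concave in $\eta$, and $F$ is nondecreasing in $v$. So Lemma 2 with $s=\sigma'$ finishes the proof once we check its condition on $\rho$. Let

$$e_1=\frac{\kappa'e^\eta}{1+\kappa'u},\qquad e_2=\frac{\kappa e^\eta}{1+\kappa(1-u)} .$$

Both lie in $[0,1/4]$. We have $(\log\rho)'=e_1+e_2$ and

$$(\log\rho)''=(e_1+e_2)(1-e_1+e_2)\ge2(e_1+e_2)^2,$$

because $3e_1+e_2\le1$. This is $\rho\rho''\ge3(\rho')^2$. □

### C. Propagation Through the Circuit

Call a triple of waveforms $(w_0,w_1,w)$ *concave above $c$* if

$$w(\sqrt{t_0t_1})-c\ \ge\ \sqrt{(w_0(t_0)-c)(w_1(t_1)-c)} \tag{3}$$

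whenever $w_0(t_0)>c$ and $w_1(t_1)>c$.

*Lemma 4:* Let $(w_0,w_1,w)$ be concave above $a$. Let $u_0,u_1,u$ be the responses of an arc to them, with time constants $D^0$, $D^1$, and $D=\sqrt{D^0D^1}$. Then $(u_0,u_1,u)$ is concave above $b$.

*Proof:* Let $u_i(t_i)=b+Y_i$ with $Y_i>0$, and put $Y=\sqrt{Y_0Y_1}$. For $0<s\le b+1$ define the levels

$$v_i(s)=\begin{cases}s,&s\le b,\\ b+(s-b)Y_i,&s>b,\end{cases}$$

and define $v(s)$ likewise with $Y$. Let $\tau_i(s)$ be the first time that $u_i$ reaches $v_i(s)$, and put $\tau=\sqrt{\tau_0\tau_1}$.

These times are positive and strictly increasing in $s$, and waveforms have only countably many discontinuities. So for almost every $s$ we may differentiate $u_i(\tau_i)=v_i$ and obtain

$$\tau_i'\,f(w_i(\tau_i),v_i)=D^iv_i' .$$

In particular, both currents are positive. By (3) and Lemma 3, $f(w(\tau),v)$ is at least their geometric mean. The arithmetic-geometric mean inequality gives $\tau'\ge\sqrt{\tau_0'\tau_1'}$, and $v'=\sqrt{v_0'v_1'}$. Hence

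$$\tau'\,f(w(\tau),v)\ge Dv'\quad\text{almost everywhere.}$$

The function $g=u\circ\tau$ is nondecreasing. Since $f$ is nonincreasing in its second argument, $g'\ge v'$ almost everywhere on $\{g\le v\}$.

Suppose $g(s_1)<v(s_1)$. Let $s_0$ be the supremum of the $s<s_1$ with $g(s)\ge v(s)$, or $0$ if there is none. Then $s_0<s_1$ and $g(s_0+)\ge v(s_0+)$. So

$$g(s_1)\ge g(s_0+)+\int_{s_0}^{s_1}g'\ \ge\ v(s_1),$$

a contradiction. Thus $u(\sqrt{t_0t_1})\ge g(b+1)\ge b+Y$. □

*Theorem 1:* Under (C), each $\log T_j$ is convex and nondecreasing in $\log D$, and convex in $\log x$. Hence both gate and wire sizing problems are convex in $\log x$. This holds for every library under (2).

*Proof:* Take two vectors $D^0,D^1$ and their coordinatewise geometric mean. We claim that at each node the three rising waveforms are concave above $\theta_{\rm n}$, and the three falling waveforms are concave above $\theta_{\rm p}$. We use induction in topological order.

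A fixed step satisfies (3). Lemma 4 carries the claim through an arc, because the opposing transistor has the same type as the transistor that the output turns on next. Pointwise minima preserve (3). Wires preserve it because

$$\sqrt{t_0t_1}\ge\sqrt{(t_0-D_i^0)(t_1-D_i^1)}+\sqrt{D_i^0D_i^1}.$$

Both thresholds are below $1/2$. So (3) shows that $T_j$ at the geometric mean is at most $\sqrt{T_j(D^0)T_j(D^1)}$. Continuity gives convexity in $\log D$. Finally, $\log T_j$ is nondecreasing in $\log D$, and each $\log D_i$ is convex in $\log x$. □

The theorem concerns arrival times. It says nothing about the delay of a single gate, which is a difference of two arrival times. This is why the proof does not split path delays into component delays, as [1] does.

### D. The Lagrangian Relaxation Subproblem

For $\mu\ge0$, the subproblem $\mathcal{LRS}/\mu$ of [1] is to minimize $\sum_i\mu_iD_i(x)+\sum_i\alpha_ix_i$ subject to the size bounds. It is solved there by greedy resizing. Let $\varphi$ denote $\log R$ as a function of $\log D$.

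*Theorem 2:* Assume (C), and assume that some sizing has $R<1$. A sizing $x^*$ with $R(x^*)\le1$ has minimum area if and only if it solves $\mathcal{LRS}/\mu$ for

$$\mu_i=\nu\gamma_i/D_i(x^*),$$

for some $\gamma\in\partial\varphi(\log D(x^*))$ and some $\nu\ge0$ with $\nu\log R(x^*)=0$.

*Proof:* Work in $z=\log x$, where the problem is convex and satisfies Slater's condition. Since $\varphi$ is convex and nondecreasing, the subgradients of $\log R$ are the vectors $\sum_i\gamma_i\nabla\log D_i$ with $\gamma\in\partial\varphi$, and $\gamma\ge0$ [18]. So the Kuhn–Tucker conditions say that

$$\nabla\sum_i\alpha_ie^{z_i}+\nu\sum_i\gamma_i\frac{\nabla D_i}{D_i}$$

satisfies the first-order condition on the box, with $\nu\log R=0$. This vector is the gradient at $x^*$ of the convex objective of $\mathcal{LRS}/\mu$. □

Thus the nonlinear gate model changes the multipliers but not the subproblem.

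### E. An Approximation Scheme

Let $n$ be the number of components. Constants below depend only on the technology and the library.

*Lemma 5:* Each $T_j$ can be computed to relative error $\delta$ in time polynomial in the input length and $1/\delta$.

*Proof:* Let $E$ be the Elmore arrival time of $j$, including input times. An arc does not move until its input passes $a$. It then needs time at least $D_ib/\max f$ to pass $b$. So $T_j\ge c_1E$ for a constant $c_1>0$.

Let $\bar v=\max(3/4,1-\theta_{\rm n},1-\theta_{\rm p})$. Once the input of an arc reaches $\bar v$, its output does so within time $D_i/f(\bar v,\bar v)$, where $f(\bar v,\bar v)>0$. So waveform $j$ reaches $3/4$ by time $H=c_2E$, for a constant $c_2$.

Put $h=\delta c_1E/(n+2)$. At every node, replace the waveform $w$ by $w(h\lfloor t/h\rfloor)$. This delays it by at most $h$. By Lemma 1, the resulting output lies between the true output $u(t)$ and $u(t-(n+1)h)$. Only $O(n/\delta)$ time steps are needed.

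Within a step, (1) is autonomous with a piecewise polynomial right side of degree at most three. Its travel times are integrals of rational functions. So bisection solves the step to $B$ bits in time polynomial in $B$ and the input length.

Since $f$ is nonincreasing in $u$, rounding errors only add up within an arc. An error in the input of an arc is amplified by at most $O(1+H/D_i)$. Hence polynomially many bits make the final voltage error at most $\delta$.

Report the first grid time $\hat t$ at which the computed output is at least $1/2-\delta$. Then $\hat t\le T_j+(n+2)h\le(1+\delta)T_j$, and $u(\hat t)\ge1/2-2\delta$.

Let $c<1/2$ be the threshold associated with $u$. The proof of Theorem 1 with $D^0=D^1$ shows that $\log(u-c)$ is concave in $\log t$. Since $u(H)\ge3/4$, it follows that $T_j\le\hat t^{\,1-s}H^s$ for some $s=O(\delta)$. As $H/T_j\le c_2/c_1$, we get $\hat t\ge(1-O(\delta))T_j$. Rescaling $\delta$ finishes the proof. □

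*Lemma 6:* Let $\Psi$ be convex and $\Lambda$-Lipschitz on $\mathbb R^n$, and consider a box of diameter $\Delta$. Then $\Psi$ can be minimized over the box to within $\varepsilon$, deterministically, using polynomially many evaluations of inverse-polynomial accuracy. The polynomials are in $n$, $\Lambda$, $\Delta$, and $1/\varepsilon$.

*Proof:* We compute an approximate subgradient at a point $z_0$. Put $K=8\Lambda^2/\varepsilon$ and $G(z)=\Psi(z)-K\|z-z_0\|^2$. Evaluate $G$ to accuracy $Kr^2$, where $r$ is chosen below.

Starting at $z_0$, move by $\pm r$ in one coordinate whenever the computed value of $G$ increases by more than $3Kr^2$. Each move raises $G$ by at least $Kr^2$. So the search stays within distance $\Lambda/K$ of $z_0$ and stops within $\Lambda^2/(Kr)^2$ moves.

At the final point, every coordinate second difference of $\Psi$ is at most $12Kr^2$. So the computed forward difference quotients $g_i$ are within $14Kr$ of the coordinates of a subgradient there. For all $z$ in the box, therefore,

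$$\Psi(z)\ge\Psi(z_0)+\langle g,z-z_0\rangle-2\Lambda^2/K-14Kr\sqrt n\,\Delta .$$

Choose $r$ so that the two error terms total at most $\varepsilon/2$ and $\|g\|\le\Lambda+1$. The projected subgradient method with these vectors, with its iterates averaged, reaches error $\varepsilon$ in $O((\Lambda+1)^2\Delta^2/\varepsilon^2)$ steps. □

*Theorem 3:* Fix a technology and a library satisfying (C). In time polynomial in the input length and $1/\varepsilon$, one can deterministically find a sizing with $R\le(1+\varepsilon)\min R$. If the deadlines are feasible, one can also find a sizing with $R\le1+\varepsilon$ and area at most $1+\varepsilon$ times the minimum feasible area.

*Proof:* The function $\log R$ is convex and 2-Lipschitz in $\log x$, and the box for $\log x$ has polynomial diameter. Apply Lemmas 5 and 6. For the second claim, apply them to $\max(\log R,\log(\text{area}/B))$ and bisect on $\log B$. Every $B$ that is at least the minimum feasible area gives optimal value at most $0$. □

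## IV. Hardness Results

The circuits in this section have no wires and at most six pins per gate. Their resistances, capacitances, size bounds, input times, and deadlines come from a fixed finite set.

### A. The Reduction

We first show that early input steps can be separated from late ones.

*Lemma 7:* Fix a sized circuit. Call some input steps late, and postpone them by $A$. Let $j$ be a transition that a late step reaches. Let $T_j'$ be its crossing time for $A=0$ when all arcs that no late step reaches are ignored. Then $T_j\ge A+T_j'$, with equality for all large $A$.

*Proof:* Ignoring arcs removes terms from minima, which gives the inequality. The ignored responses do not depend on $A$ and tend to $1$. The retained responses vanish before time $A$ and stay below a fixed number less than $1$ until time $A+T_j'$. So for large $A$, by induction in topological order, the ignored arcs affect no relevant minimum up to that time. □

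A *switch* is a fixed circuit with deadlines and exactly two variable sizes, in gates $X$ and $Y$ that have at most two pins each. Rescale these sizes affinely to coordinates $\xi,\eta\in[-1,1]$. We require the following.

- All deadlines are met strictly at $(\xi,\eta)=(1,-1)$ and at $(-1,1)$.
- Whenever $\xi\le1/2$ and $\eta\le1/2$, some deadline is missed by at least a fixed positive margin.

We also use *load constraints*. A fixed inverter with a step input has a crossing time proportional to its load. Let it drive new pins on some variable gates, each with capacitance equal to a constant plus that gate's coordinate. For any $b_1<b_2$, a suitable rational deadline is met strictly when these coordinates sum to at most $b_1$. It is missed by a fixed margin when they sum to at least $b_2$.

*Lemma 8:* If a switch exists, then for some $\varepsilon_0>0$ it is NP-hard to distinguish $\min R<1$ from $\min R>1+\varepsilon_0$.

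*Proof:* Satisfiability is NP-hard when every clause has three distinct variables and every variable occurs at most four times [19]. Take one switch per variable, with $X$ and $Y$ representing its two literals. For each clause, put a load constraint with $b_1=1$ and $b_2=3/2$ on its three literal gates.

The clause inputs step at time $0$. Postpone all input times and deadlines of the switches by $A$. Clause loads are bounded, so by Lemma 7 a constant $A$ preserves both properties of each switch.

Given a satisfying assignment, give true literals coordinate $-1$ and false literals coordinate $1$. Then every deadline is met strictly.

Conversely, suppose $R\le1+\varepsilon_0$, with $\varepsilon_0$ small compared with the fixed margins. In each switch some literal has coordinate above $1/2$. Declare one such literal false and its complement true. In each clause the coordinates sum to less than $3/2$, so one of its literals has coordinate below $1/2$. That literal is true. □

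### B. Gate Sizing Above the Threshold

*Theorem 4:* Fix a square-law technology that violates (2). There are a library of two strength pairs and an $\varepsilon_0>0$ for which it is NP-hard to distinguish $\min R<1$ from $\min R>1+\varepsilon_0$ in gate sizing.

*Proof:* Let $b$ be the smaller threshold and $a$ the other, so $m>b$. Use the library $\{(1,\beta),(\beta,1)\}$ with $\beta$ small. Consider a step that passes through $X$, then a fixed inverter $M$, and then $Y$, which drives a fixed load. Choose its direction so that the opposing transistor of $M$ has threshold $b$. In both $M$ and $Y$, let the opposing transistor have strength $\beta$.

*Step 1: The jump.* Put $p^*=m\sqrt\beta/(1+\sqrt\beta)$. At the input level $a+p^*$, the net current of $M$ is

$$J(p^*,1-u)-\beta J(m-p^*,u).$$

It vanishes exactly for $u\in[m-p^*,1-p^*]$, and the current is strictly increasing in the input level there. So the transfer curve $\mathcal V$ of $M$ jumps at $a+p^*$ from $u^-=m-p^*$ to $u^+=1-p^*$.

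Let $f_Y$ be the net current of $Y$, whose driving transistor has threshold $b$. As $\beta\to0$, we have $u^-\to m>b$. We may therefore fix $\beta$ so that

$$0<f_Y(u^-,1/2)<f_Y(u^+,1/2). \tag{4}$$

*Step 2: The corner.* Let $W$ be the step response of $X$ with $D_X=1$. It is continuous and strictly increasing for $t\ge0$. So $g=\mathcal V\circ W$ jumps from $u^-$ to $u^+$ at some time $t^*>0$. Let $u(t;\rho)$ be the response of $Y$ to $g$ with $D_Y=\rho$, and let $\vartheta(\rho)$ be its crossing time.

By (4), $u(t^*;\rho)>1/2$ for small $\rho$. Also $u(t^*;\rho)\to0$ as $\rho\to\infty$. Choose $\rho^*$ with $u(t^*;\rho^*)=1/2$.

Since $f_Y$ is $C^1$ in $u$, the derivative $\partial_\rho u$ exists, is continuous, and equals

$$-\frac1\rho\int_0^t\partial_tu(s;\rho)\,\exp\Big(\frac1\rho\int_s^t\partial_uf_Y\Big)\,ds .$$

It is negative at $(t^*,\rho^*)$. There the left and right time derivatives of $u$ are $f_Y(u^-,1/2)/\rho^*$ and $f_Y(u^+,1/2)/\rho^*$. By (4), $\log\vartheta$ as a function of $\log\rho$ thus has left and right derivatives $e_->e_+>0$ at $\rho^*$.

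For general $D_X$, the crossing time is $D_X\vartheta(D_Y/D_X)$. This is nondecreasing in $D_X$, so $e_-\le1$.

*Step 3: The switch.* Let $x,y$ be the sizes of $X,Y$, and choose resistances so that $D_X=1/x$ and $D_Y=\rho^*/y$. Put $e=(e_-+e_+)/2\in(0,1)$ and

$$x=1+\frac{\delta\xi}{1-e},\qquad y=1+\frac{\delta\eta}{e}.$$

By Step 2, the crossing time $\Theta=\vartheta(\rho^*x/y)/x$ satisfies, uniformly on the square as $\delta\to0$,

$$\frac1\delta\log\frac{\Theta}{t^*}\ \to\ H(\xi,\eta)=-\max_{e'\in\{e_-,e_+\}}\Big[\frac{1-e'}{1-e}\,\xi+\frac{e'}{e}\,\eta\Big].$$

The function $H$ is nonincreasing in both variables. Moreover, $H(s,-s)=-d|s|$ with $d=(e_--e_+)/(2e(1-e))>0$.

Let $S_\gamma$ be the part of the square where $\xi,\eta\le1/2$ and $\xi+\eta\le\gamma$. Each point of $S_0$ is dominated by some $(s,-s)$ with $|s|\le1/2$, so $H\ge-d/2$ on $S_0$. By compactness, $H>-2d/3$ on $S_\gamma$ for some $\gamma>0$. At the two required corners, $H=-d$.

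For small $\delta$, the deadline $t^*\exp(-5d\delta/6)$ is therefore met strictly by $\Theta$ at both corners, and missed by a fixed margin on $S_\gamma$. By continuity, all constants can be made rational.

Now let the resistance of $M$ tend to zero. By Lemma 1, the output of $M$ stays below the static waveform and converges to it pointwise. So the true crossing time is at least $\Theta$. At the two corners it converges to $\Theta$, by Gronwall's inequality and (4). Fix a sufficiently small resistance.

Finally, add a load constraint on $X$ and $Y$ with $b_1=0$ and $b_2=\gamma$. Postpone the main step and its deadline as in Lemma 7. The result is a switch, and Lemma 8 applies. □

Theorems 1, 3, and 4 show that (2) is the exact boundary for square-law technologies. Unless P = NP, every library admits an approximation scheme if and only if (2) holds.

### C. Transistor Sizing

*Theorem 5:* Fix any technology as in Section II and any nonempty library. For some $\varepsilon_0>0$, it is NP-hard to distinguish $\min R<1$ from $\min R>1+\varepsilon_0$ in transistor sizing.

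*Proof:* We use a single strength pair. For each transistor type, let

$$\tau(v)=\int_0^v\frac{du}{k\,I(1,1-u)}$$

be the time at which a unit step response reaches $v$. Put $\mathcal A=\tau'/\tau$ and $\mathcal B=\tau''/\tau'$. Convexity of $\tau$ gives $\mathcal A(v)\ge1/v$. With $d=1-v$, and wherever $d\ne\sigma$,

$$\mathcal B(v)=\partial_d\log I(1,d)\le\frac{2(1-d)}{d(2-d)}+\frac14 .$$

The right side equals $19/12$ at $d=1/2$. So we can choose $V^*$ near $1/2$ such that $\tau_{\rm p}$ at $V^*$ and $\tau_{\rm n}$ at $1-V^*$ are both locally $C^2$, with $\mathcal A>1.9$ and $\mathcal B<1.7$. Exchanging the two types if necessary, assume $\mathcal A_{\rm p}\ge\mathcal A_{\rm n}$ at these points.

*Step 1: The circuit.* The variables are the pMOS width $x$ of $X$ and the nMOS width $y$ of $Y$. A primary input drives one pin of $X$, and $X$ drives a fixed load and one pin of $Y$. A fixed inverter $Z$, with its own primary input, drives a second pin of each of $X$ and $Y$.

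We time two paths. In the first, the input of $X$ falls, $X$ rises, and $Y$ falls. In the second, $Z$ falls and $Y$ rises. The two unused input steps occur at time $0$, the step of the second path occurs much later, and the step of the first path occurs later still. By Lemma 7, each path determines its own crossing time. We measure each time from its own step.

Let $V$ be the input voltage at which the two currents of $Y$ balance when its output is $1/2$. Then $V$ is a continuous, strictly decreasing function of $y$, with range $(\theta_{\rm n},1-\theta_{\rm p})$.

Let the load of $Y$ and the capacitances of its two pins tend to zero. By Lemma 1, with suitable resistances, the two crossing times are bounded below by, and converge to,

$$\tau_{\rm p}(V)/x\qquad\text{and}\qquad(x+C)\,\tau_{\rm n}(1-V).$$

Here $x+C$ is the limiting load of $Z$. The constant $C>0$ can be chosen freely by making the fixed nMOS width of $X$ small enough.

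*Step 2: The switch.* With deadlines $1$ and $A_2$, the limiting constraints are $G_1(V)\le x\le G_2(V)$, where

$$G_1(V)=\tau_{\rm p}(V),\qquad G_2(V)=\frac{A_2}{\tau_{\rm n}(1-V)}-C .$$

Choose $A_2$ and $C$ so that the two curves are tangent at $V^*$. This gives $C=\tau_{\rm p}(V^*)(\mathcal A_{\rm p}/\mathcal A_{\rm n}-1)\ge0$. At $V^*$,

$$G_2''/G_2'=2\mathcal A_{\rm n}-\mathcal B_{\rm n}>2.1>\mathcal B_{\rm p}=G_1''/G_1' .$$

So $G_2-G_1$ is strictly convex near $V^*$, where it has minimum $0$. Increase $C$ slightly. Then $C>0$, and $G_2-G_1$ vanishes at two points $V_-<V^*<V_+$ and is negative between them.

Restrict $y$ so that $V\in[V_-,V_+]$, and restrict $x$ to $[G_1(V_-),G_1(V_+)]$. Since $V$ decreases with $y$, the only feasible points are $(\xi,\eta)=(1,-1)$ and $(-1,1)$. By compactness, some deadline is missed by a fixed margin whenever $\xi,\eta\le1/2$.

Relax both deadlines by less than that margin, and make all constants rational. Then fix small enough capacitances for $Y$, and far enough separated input times. This is a switch, and Lemma 8 applies. □

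## V. Conclusion

In the model of Section II, short-circuit current makes independent nMOS and pMOS sizing NP-hard. Gate and wire sizing nevertheless remains convex for every library up to the supply voltage (2). For square-law transistors, no higher supply voltage admits the same guarantee.

Three questions remain open. First, Theorem 4 uses skewed cells, so it does not decide the case of balanced cells above $V_{DD}=4V_T$. Second, the polynomial in Theorem 3 has high degree; Theorem 2 suggests looking for a provably fast multiplier update around the greedy solver of [1]. Third, our results do not cover gate-drain coupling, internal nodes, subthreshold conduction, or resistive shielding.
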